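# Locally Complete Inference Rules for Propositional Events and for Stars of Any Size under Series-Parallel Taxonomic Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz's magic inference rules give the tightest bounds for seven conditional probabilities, starting from a biconnected chain of three conjunctive events $A,B,C$ under conjunctive taxonomic knowledge. We give a locally complete rule for propositional events, arbitrary propositional taxonomic knowledge, and all conclusions over $A,B,C$, without coherence or consistency assumptions. The rule also admits any number of further events linked to $B$, provided that the additional taxonomic knowledge consists of inclusions forming one series-parallel order given $B$ and another given $\neg B$. The bounds are then a fixed expression in the path weights between ten nodes of a network. For taxonomies consisting only of inclusions, we show that the series-parallel condition is exactly what makes the rule locally complete, and that without it a single lower bound can encode a linear program. On series-parallel stars, inferences over propositional events with a bounded number of premises are globally complete for queries about a core of bounded size.

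## 1 INTRODUCTION

Statistical knowledge often comes as intervals for conditional probabilities, together with logical relations between the events concerned. Probabilistic deduction asks for the tightest interval that such knowledge entails for another conditional probability.

The two kinds of knowledge interact. Suppose that 30% of the patients with influenza have fever and that 20% have chills. This does not force any patient to have both. But if everyone with fever or chills is isolated, and at most 40% of the influenza patients are isolated, then at least 10% of them have both symptoms.

The global approach to such problems is linear programming over possible worlds [9]. It finds the tightest bounds, but the number of worlds is generally exponential. The local approach uses inference rules with explicit bounds (see [4], [5], [1], [17], [6], and, under coherence semantics, [8]). Its central pattern is the *biconnected chain*, which gives intervals for $(B|A)$, $(A|B)$, $(C|B)$, and $(B|C)$.

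The closest earlier result is Theorem 5.2 of Lukasiewicz [11]; see also the journal version [12]. Its rules SHARPENING, CHAINING, FUSION, and COMBINATION give tight bounds for seven conclusions from this chain. The events and the taxonomic knowledge must be conjunctive, and the premise must be coherent and consistent. Lukasiewicz considers an extension to propositional events nearly intractable, and doubts that locally complete rules with larger premises can be worked out. Premises of unbounded size are treated in [13], but these are trees of basic events without additional taxonomic knowledge.

We carry out both extensions. Our premises are *stars*, in which any number of events are linked to a center $B$. A few of these events form the *core*. The taxonomic knowledge about $B$ and the core is arbitrary. The remaining taxonomic knowledge consists of inclusions, which may depend on whether $B$ holds.

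Our main contribution is a locally complete rule for stars with core $\{A,C\}$ and series-parallel inclusions (Theorem 5.4). It covers all propositional conclusions over $A,B,C$. Its premise may also contain a prior for $B$ and probabilities conditional on $\neg B$. Every premise of [11] is a star in which all events other than $B$ belong to the core. For that case, with arbitrary propositional knowledge, we give a version short enough to apply by hand (Theorem 5.5).

For a fixed pattern, the existence of some closed form follows from linear programming (compare [9], [10]). The point of Theorem 5.4 is that one expression in path weights serves for premises of every size. This rests on an elimination theorem, which holds for cores of any size (Theorem 5.3).

Our second contribution is to determine the scope of the rule. For taxonomies consisting only of inclusions, it is locally complete for all premises exactly when the orders are series-parallel (Theorem 6.1). With unrestricted orders, the lower FUSION bound encodes linear programming over the unit cube (Theorem 3.1).

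Third, on series-parallel stars, we derive tight answers to all queries about the center and the core by inferences whose number of premises depends only on the size of the core (Theorem 6.2).

Path products, and extra nodes for conjunctions and disjunctions, were already used by Amarger, Dubois, and Prade [1], who observed that their propagation misses consequences of additivity. We split every event along $B$ and prove that, for series-parallel stars with a core of two events, two additivity equations are all that must be added.

Section 2 defines stars. Section 3 discusses complexity, and Section 4 gives an example. Section 5 presents the rules, Section 6 examines their scope, and Section 7 concludes.

## 2 TECHNICAL PRELIMINARIES

We use the semantics of [11]. *Propositional events* are Boolean combinations of finitely many basic events. We write $GH$ for $G\wedge H$ and $\overline G$ for $\neg G$. A *probabilistic interpretation* $Pr$ is a distribution on the possible worlds. It satisfies the *taxonomic formula* $G\to H$ iff $Pr(G\overline H)=0$. It satisfies the *probabilistic formula* $(H|G)[u_1,u_2]$ iff

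$$u_1Pr(G)\le Pr(GH)\le u_2Pr(G).$$

A knowledge-base $KB=TKB\cup PKB$ consists of finitely many taxonomic formulas and finitely many probabilistic formulas with $0\le u_1\le u_2\le1$. A world is *allowed* iff it satisfies all implications in $TKB$. An event is *excluded* iff it holds in no allowed world.

We write $KB\models_{tight}(F|E)[z_1,z_2]$ iff $z_1$ and $z_2$ are the infimum and supremum of $Pr(EF)/Pr(E)$ over the models of $KB$ with $Pr(E)>0$. If there is no such model, then $[z_1,z_2]=[1,0]$. Accordingly, $\min\emptyset=1$ and $\max\emptyset=0$ in our rules. A rule is *sound* iff its premise entails its conclusion. It is *locally complete* iff the entailment is also tight.

Fix a propositional event $B$, the *center*, and call $B$ and $\overline B$ the two *sides*. Let $\mathcal X$ be an indexed family of $n$ propositional events, and let the *core* $\mathcal Q\subseteq\mathcal X$ have $k$ members. *Core events* are the Boolean combinations of $B$ and $\mathcal Q$. The $2^{k+1}$ conjunctions that decide $B$ and all members of $\mathcal Q$ are the *core atoms*. For each side $S$, let $\le_S$ be a preorder on $\mathcal X$, extended by a greatest element $\top$.

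With these data, $KB$ is a **star** iff the following two conditions hold.

**(T)** There is a set $T$ of taxonomic formulas over core events with this property. A truth assignment to $B$ and the members of $\mathcal X$ occurs in an allowed world iff it satisfies $T$ and all *inclusions* $XS\to Y$ with $X\le_SY$.

**(P)** Every formula in $PKB$ has the form $(B|X)[u_1,u_2]$, or the form $(X|YS)[u_1,u_2]$ with $X\le_SY$. Here $X,Y\in\mathcal X\cup\{\top\}$.

In particular, (P) permits $(B|X)$, $(X|B)$, $(X|\overline B)$, and $(B|\top)$. A star is *pure* iff we can take $T=\emptyset$.

An *N* in a preorder consists of four members $W\le X\ge Y\le Z$ such that the pairs $\{W,Y\}$, $\{W,Z\}$, and $\{X,Z\}$ are incomparable. A preorder is *series-parallel* iff it has no N. A star is *series-parallel* iff both its preorders are. Class hierarchies with single inheritance are series-parallel, since the upper bounds of each class form a chain. We use the following theorem [18]:

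> A finite partial order with no N and at least two members has a partition into nonempty parts $P_1,P_2$ such that either no member of $P_1$ is comparable with a member of $P_2$, or every member of $P_1$ is below every member of $P_2$.

A biconnected chain under any $TKB$ is a series-parallel star. Take $\mathcal X=\mathcal Q=\{A,C\}$, let $A$ and $C$ be incomparable on both sides, and let $T$ rule out the excluded core atoms.

Finally, we record a standard observation. Let $Z$ be a polyhedral cone of nonnegative weightings $\mu$ of the core atoms, extended additively to core events.

**(R)** The minimum and maximum of $\mu(EF)/\mu(E)$ over $\mu\in Z$ with $\mu(E)>0$ are attained on extreme rays of $Z$, whenever such a $\mu$ exists.

Indeed, $\mu$ is a sum of vectors on the finitely many extreme rays. Its ratio is a weighted average of the ratios of those summands that give $E$ positive weight.

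## 3 COMPUTATIONAL COMPLEXITY

Large premises call for some restriction on the taxonomic knowledge. If arbitrary pairs of events linked to $B$ may be declared disjoint, deduction is NP-hard by the coloring reduction of [13, Theorem 2.1]. We now show that unrestricted inclusions already make one FUSION bound express a linear program.

**Theorem 3.1** *Let $f_i(\xi)=b_i+\sum_{j=1}^mM_{ij}\xi_j$ for $1\le i\le l$, scaled so that $|b_i|+\sum_j|M_{ij}|\le1$. Let $\delta=1/(32(m+1))$. One can construct a pure star over $O(l(m+1))$ basic events whose tight lower bound for $(AC|B)$ is*

$$\tfrac14-\delta^2\max_{\xi\in[0,1]^m}\min_i f_i(\xi).$$

**Proof.** Put $M_{i0}=\delta b_i-\sum_{j\ge1}M_{ij}$, so that $|M_{i0}|\le1$. For each $i$, form a sequence of events that starts with $A$, ends with $C$, and has in between the blocks

$$L,\ U_{ij},\ L,\ H,\ V_{ij},\ H\qquad(j=0,\dots,m).$$

Every entry of a block is a new basic event. Conditional on $B$, prescribe probability $\frac12$ for $A$, $C$, and $V_{i0}$, probability $\frac12-2\delta$ for each $L$, and probability $\frac12+2\delta$ for each $H$. For $j\ge1$, add $(V_{ij}|B)[\frac12,\frac{1+\delta}2]$. For all $i,j$, prescribe the value $\frac13$ for $(B|V_{ij})$ and the value $c_{ij}/(1+c_{ij})$ for $(B|U_{ij})$, where $c_{ij}=\frac12+\delta M_{ij}$.

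On the side $\overline B$, make all $U_{ij}$ and $V_{ij}$ with the same $j$ equivalent. In a model with $Pr(B)>0$, the number $\eta_j=Pr(V_{ij}\overline B)/Pr(B)$ then does not depend on $i$, and

$$Pr(V_{ij}|B)=\eta_j/2,\qquad Pr(U_{ij}|B)=c_{ij}\eta_j.$$

Moreover, $\eta_0=1$ and $\eta_j=1+\delta\xi_j$ for $j\ge1$, with $\xi\in[0,1]^m$.

Which of two consecutive events is less probable given $B$ does not depend on $\xi$. On the side $B$, let the less probable one imply the other. The sum of the decreases in conditional probability along sequence $i$ is

$$\Delta_i=8\delta(m+1)+\delta\sum_{j=0}^mM_{ij}\eta_j=\tfrac14+\delta^2f_i(\xi).$$

A world in $AB\overline C$ must drop out of the events at one of these decreases. Hence $Pr(A\overline C|B)\le\min_i\Delta_i$.

Conversely, fix $\xi$. We realize sequence $i$ in $[0,1)$ in two ways. Initial intervals of the required lengths give $A\overline C$ length $0$. The intervals $[\alpha,\frac12+\beta)$, where $\alpha$ and $\beta$ are the sums of the decreases and increases so far, give it length $\Delta_i\le\frac12$. Both realizations respect the inclusions. A mixture of them gives $A\overline C$ probability $\min_h\Delta_h$.

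All sequences now induce the same distribution of $(A,C)$, so we can combine them independently given $(A,C)$. This defines the side $B$, with mass $1$. Represent $\overline B$ by $[0,2)$, where $U_{ij}$ and $V_{ij}$ are $[0,\eta_j)$ and all other events are empty. Normalizing gives a model with $Pr(AC|B)=\frac12-\min_i\Delta_i$. □

Thus a rule for all pure stars that uses polynomially many arithmetic operations would do the same for the solvability of linear inequalities in the unit cube. For series-parallel stars with $k=2$, we shall need only $O(n^3+|PKB|)$ operations, given the preorders and the excluded core atoms. Finding these atoms takes eight propositional tests. In the setting of [11], they are Horn satisfiability tests and take linear time [3].

## 4 EXAMPLE

Let $B$ stand for influenza, $A$ for fever, and $C$ for chills. For illustration, we take the numbers of example (k) in [11]:

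$$(B|A)[.85,.9],\quad(A|B)[.3,.35],\quad(C|B)[.2,.25],\quad(B|C)[.75,.8].$$

Without taxonomic knowledge, the tight interval for $(C|A)$ is approximately $[0,.86]$.

Now add $C\to A\vee B$. This formula is not conjunctive, and it triggers none of the six taxonomic conditions in the rules of [11]. Yet it changes both bounds. Measure all probabilities in units of $Pr(B)$. Let $p,r,m$ be the weights of $A,C,AC$ inside $B$, and let $q,s,w$ be their weights outside $B$. We have

$$r/4\le s=w\le q\le 3p/17,\qquad Pr(C|A)=\frac{m+w}{p+q}.$$

The ratio is at least $.05/(.35/.85)=17/140$ and at most $5q/(p+q)\le3/4$. The first two rows of Table 1 attain these bounds.

Next, let $D$ stand for isolation, and add $A\to D$, $C\to D$, and $(D|B)[0,.4]$. The result is a series-parallel star with an event outside its core. Now $m\ge p+r-.4$, so the ratio is at least $.85(p-.15)/p\ge17/40$. The last two rows of Table 1, with $D=A\vee C$, show that $[17/40,3/4]$ is tight.

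Table 1: Extremal Models

| $p$ | $r$ | $m$ | $q$ | $s=w$ | ratio |
|---|---|---|---|---|---|
| .35 | .2 | 0 | 1.05/17 | .05 | 17/140 |
| .3 | 3.6/17 | 3.6/17 | .9/17 | .9/17 | 3/4 |
| .3 | .2 | .1 | .9/17 | .05 | 17/40 |

The argument multiplied bounds on ratios and used inclusion–exclusion for $A$ and $C$. We show next that these operations suffice in general.

## 5 THE INFERENCE RULES

We associate a network with a star. Its nodes are formal expressions, so logically equivalent events may be different nodes. For each side $S$, there are

- the *plain nodes* $XS$ with $X\in\mathcal X\cup\{\top\}$, where $\top S$ is written $S$;
- the *kernel nodes* $S$, $(\bigwedge J)S$, and $(\bigvee J)S$, where $\emptyset\ne J\subseteq\mathcal Q$.

For $J=\{X\}$, both kernel nodes are identified with the plain node $XS$. There are at most $2^{k+2}$ kernel nodes, and exactly ten if $k=2$.

An arc $(G,H,c)$ leads from $G$ to $H$, has weight $c\ge0$, and stands for the inequality $Pr(G)\le c\,Pr(H)$. The arcs are as follows.

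(a) If $X\le_SY$, there is an arc $(XS,YS,1)$.

(b) A formula $(X|YS)[u_1,u_2]$ gives $(XS,YS,u_2)$. If $u_1>0$, it also gives $(YS,XS,1/u_1)$.

(c) A formula $(B|X)[u_1,u_2]$ gives $(X\overline B,XB,\frac{1-u_1}{u_1})$ if $u_1>0$, and $(XB,X\overline B,\frac{u_2}{1-u_2})$ if $u_2<1$.

(d) If $Y\le_SX$ for all $Y\in J$, there is an arc $((\bigvee J)S,XS,1)$. If $X\le_SY$ for all $Y\in J$, there is an arc $(XS,(\bigwedge J)S,1)$.

(e) For kernel nodes $G,H$ on the same side $S$, there is an arc $(G,H,1)$ if $G\overline H$ is excluded, and an arc $(G,S,0)$ if $G$ is excluded.

The inequalities (b) and (c) are together equivalent to $PKB$. All others follow from $TKB$. A *solution* is a nonnegative function on the nodes that satisfies all arc inequalities. Every model gives a solution.

The weight of a directed walk is the product of its arc weights, and the empty walk has weight $1$. The *path weight* $d(G,H)$ is the infimum of the weights of the walks from $G$ to $H$. It is $\infty$ if there is no such walk, and we put $1/\infty=0$. It is $0$ if such a walk uses an arc of weight $0$ or meets a cycle of weight less than $1$. Otherwise, it is the least weight of a simple path. For fixed $k$, standard shortest-path methods compute $d$ with $O(n^3+|PKB|)$ arithmetic operations and comparisons.

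Paths explain several of the magic bounds. Consider the chain

$$(B|A)[u_1,u_2],\quad(A|B)[v_1,v_2],\quad(C|B)[x_1,x_2],\quad(B|C)[y_1,y_2],\tag{1}$$

for the moment with all bounds in $(0,1)$ and with $C\to A$. The path $B,\ CB,\ C\overline B,\ A\overline B,\ AB$ yields

$$Pr(A|B)\ge\frac{u_1x_1(1-y_2)}{y_2(1-u_1)},$$

which is an operand of SHARPENING in [11]. The arc $(AB,B,v_2)$ closes this path to a cycle. That cycle has weight less than $1$ exactly under inconsistency condition (4) of [11, Theorem 5.1].

To prove that path weights lose no information, we need two lemmas. The first is a multiplicative form of the familiar extension property of difference constraints [2], with zeros allowed.

**Lemma 5.1** *Let $K$ be a set of nodes. Suppose that $K$ contains $B$ and $\overline B$, or that all path weights are positive. A function $\mu\ge0$ on $K$ extends to a solution iff*

$$\mu(G)\le d(G,H)\,\mu(H)\quad\text{for all }G,H\in K\text{ with }d(G,H)<\infty.\tag{2}$$

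**Proof.** Necessity follows by multiplying along walks and taking the infimum.

Assume (2), and let $G\in K$ have $\mu(G)>0$. We claim that $d(G,H)>0$ for every node $H$. In the second case this is assumed. In the first case, $H$ has an arc to its side $S$. So $d(G,H)=0$ would give $d(G,S)=0$, contradicting (2). We may therefore define

$$\nu(H)=\max\bigl(\{0\}\cup\{\mu(G)/d(G,H):G\in K,\ \mu(G)>0\}\bigr).$$

For an arc $(H,H',c)$ and finite $d(G,H)$, we have $d(G,H')\le c\,d(G,H)$. Hence $\nu$ is a solution. On $K$, we have $\nu\le\mu$ by (2), and $\nu\ge\mu$ because $d(H,H)\le1$. □

The second lemma turns numbers into events while keeping the core events fixed. A *region* is a finite union of bounded half-open intervals $[\alpha,\beta)$, and $|R|$ denotes the length of a region $R$. Between two nested regions there is a region of every intermediate length.

**Lemma 5.2** *Let $P$ be a finite series-parallel preorder, let $L\subseteq U$ be regions, and let $f:P\to[\,|L|,|U|\,]$ be monotone. Let $Q\subseteq P$. Suppose that regions $R_X$ are given for $X\in Q$ such that*

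$$L\subseteq R_X\subseteq U,\qquad|R_X|=f(X),\qquad X\le Y\ \Rightarrow\ R_X\subseteq R_Y.\tag{3}$$

*Suppose also that, for every $X\in P$ and every nonempty $J\subseteq Q$,*

$$\Bigl|\bigcup_{Y\in J}R_Y\Bigr|\le f(X)\ \text{ if $X$ is an upper bound of $J$},\qquad f(X)\le\Bigl|\bigcap_{Y\in J}R_Y\Bigr|\ \text{ if $X$ is a lower bound of $J$}.\tag{4}$$

*Then the given regions extend to a family that satisfies (3) on all of $P$.*

**Proof.** Equivalent members of $P$ have the same value, and equivalent members of $Q$ have the same region. Keep one representative of each class, from $Q$ where possible. We may thus assume that $P$ is a partial order.

We use induction on $|P|$. A single member either has its region already or can be given any region of the required length between $L$ and $U$. Otherwise, partition $P$ into $P_1,P_2$ as in Section 2. If the parts are incomparable, apply the induction hypothesis to each part separately.

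Now let $P_1$ lie below $P_2$, and put

$$L'=L\cup\bigcup_{X\in Q\cap P_1}R_X,\qquad U'=U\cap\bigcap_{Y\in Q\cap P_2}R_Y.$$

By (3), $L'\subseteq U'$. The region $L'$ is either $L$ or the union of the given regions of $P_1$. In both cases $|L'|\le f(Y)$ for all $Y\in P_2$, using (4) in the second case. Dually, $f(X)\le|U'|$ for all $X\in P_1$. Since $f$ is monotone,

$$\max\bigl(|L'|,\max_{P_1}f\bigr)\le\min\bigl(|U'|,\min_{P_2}f\bigr).$$

Choose a region $W$ with $L'\subseteq W\subseteq U'$ whose length lies between these two numbers. The hypotheses then hold for $P_1$ with the regions $L\subseteq W$, and for $P_2$ with the regions $W\subseteq U$. Apply the induction hypothesis to both. The inclusions between the two parts hold because they pass through $W$. □

We can now eliminate all events outside the core.

**Theorem 5.3** *Let $KB$ be a series-parallel star, with a core of any size. A distribution $\mu$ on the core atoms is induced by a model of $KB$ iff it vanishes on the excluded core atoms and satisfies (2) on the kernel nodes.*

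**Proof.** Necessity is clear. For sufficiency, use Lemma 5.1 to extend the values of $\mu$ on the kernel nodes to a solution $\nu$.

For each side $S$, take an interval $U_S$ of length $\mu(S)$, the two intervals being disjoint. Partition $U_S$ among the core atoms of that side according to their weights. For $X\in\mathcal Q$, let $R_X$ be the union of the parts on which $X$ is true. A core atom that violates an inclusion is excluded and has an empty part. So these regions satisfy (3), with $L=\emptyset$, $U=U_S$, and $f(X)=\nu(XS)$.

By the arcs (a), $f$ is monotone and at most $|U_S|$. The arcs (d) give (4). Lemma 5.2 therefore supplies regions for all members of $\mathcal X$ on this side.

Each point of $U_B\cup U_{\overline B}$ now determines a truth assignment to $B$ and $\mathcal X$. This assignment satisfies all inclusions. It also satisfies $T$, since its core atom is not excluded. By (T), it occurs in an allowed world. Move the total length of each assignment to one such world.

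The resulting interpretation satisfies $TKB$, induces $\mu$, and agrees with $\nu$ on all plain nodes. By the arcs (b) and (c), it satisfies $PKB$. □

Hence every query over core events reduces to linear-fractional programs in $2^{k+1}$ variables whose size does not depend on $n$. Arbitrary further probabilistic formulas over core events can be handled by imposing them on $\mu$.

For $\mathcal Q=\{A,C\}$, we solve these programs explicitly. The ten kernel nodes are $S$, $AS$, $CS$, $ACS$, and $(A\vee C)S$ for the two sides $S$. For a vector $\mu$ on these nodes, let

$$g_S(\mu)=\mu(AS)+\mu(CS)-\mu(ACS)-\mu((A\vee C)S).$$

Call $\mu$ *admissible* iff it is nonnegative, satisfies (2), and has $g_B(\mu)=g_{\overline B}(\mu)=0$. An admissible vector gives the four core atoms on side $S$ the weights

$$\mu(ACS),\quad\mu(AS)-\mu(ACS),\quad\mu(CS)-\mu(ACS),\quad\mu(S)-\mu((A\vee C)S).\tag{5}$$

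Since $g_S(\mu)=0$, summing these weights recovers $\mu$ on the kernel nodes. We use the same sums to define $\mu$ on all core events.

Take a tree on a nonempty subset of the ten nodes. Orient each edge in either direction as a pair $(G,H)$ with $0<d(G,H)<\infty$. The associated *tree vector* $\tau$ is zero outside the tree, equals $1$ at the tree's first node in a fixed ordering, and satisfies $\tau(G)=d(G,H)\tau(H)$ on every edge. Its nonzero entries are products of path weights and their reciprocals. The *candidates* are the vectors

$$\tau_1,\qquad g_S(\tau_2)\,\tau_1-g_S(\tau_1)\,\tau_2,\qquad
\det\begin{pmatrix}\tau_1&\tau_2&\tau_3\\ g_B(\tau_1)&g_B(\tau_2)&g_B(\tau_3)\\ g_{\overline B}(\tau_1)&g_{\overline B}(\tau_2)&g_{\overline B}(\tau_3)\end{pmatrix}.$$

Here $S$ is a side, the $\tau_i$ are tree vectors with disjoint supports, and the determinant is expanded along its first row.

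**Theorem 5.4** *Let $KB$ be a star with core $\{A,C\}$, and let $E,F$ be Boolean combinations of $A,B,C$. The following rule is sound. If the star is series-parallel, it is locally complete.*

STAR: $KB\vdash(F|E)[z_1,z_2]$ *with*

$$z_1=\min_\mu\frac{\mu(EF)}{\mu(E)},\qquad z_2=\max_\mu\frac{\mu(EF)}{\mu(E)},$$

*where $\mu$ ranges over the admissible candidates with $\mu(E)>0$.*

*The number of candidates is bounded by an absolute constant. Given the preorders and the excluded core atoms, the rule takes $O(n^3+|PKB|)$ arithmetic operations and comparisons.*

**Proof.** Let $Z$ be the cone of admissible vectors. Every model gives a member of $Z$.

Conversely, let $\mu\in Z$. The arcs (e) make the weights (5) nonnegative. They also make each excluded atom vanish. In the order of (5), the relevant arcs are

$$(ACS,S,0),\quad(AS,ACS,1),\quad(CS,ACS,1),\quad(S,(A\vee C)S,1).$$

So in the series-parallel case, Theorem 5.3 shows that each nonzero member of $Z$ is a positive multiple of a vector induced by a model. By (R), both claims follow once we show that every extreme ray of $Z$ contains a nonzero candidate.

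Let $\mu$ span an extreme ray. Join two different nodes $G,H$ of its support whenever $d(G,H)$ is finite and $\mu(G)=d(G,H)\mu(H)$. Choose a spanning tree in each of the $j$ components of this graph. Then

$$\mu=\lambda_1\tau_1+\dots+\lambda_j\tau_j$$

with $\lambda_i>0$ and tree vectors $\tau_i$ of disjoint supports.

Small changes of the $\lambda_i$ preserve (2). An inequality within a component is only rescaled, and an inequality between components is strict. An inequality with $G$ outside the support is trivial. Finally, (2) forbids a finite $d(G,H)$ with $G$ inside and $H$ outside the support.

It follows that the null space of the $2\times j$ matrix $(g_S(\tau_i))$ is spanned by $\lambda$. Otherwise, perturbing $\lambda$ within that null space would write $\mu$ as the midpoint of two members of $Z$ off its ray. Thus the matrix has rank $j-1$, and $j\le3$.

For $j=1$, the vector $\mu$ is a multiple of $\tau_1$. For $j=2$, a nonzero row shows that it is a multiple of a nonzero candidate of the second kind. For $j=3$, the vector $\lambda$ is proportional to the cross product of the two rows, which gives the third kind. Exchanging two trees corrects the sign if necessary.

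There are only boundedly many oriented trees on ten nodes, so the computation of $d$ dominates the running time. □

No separate consistency test is needed. For a series-parallel star, $KB\models E\to\bot$ holds exactly when the rule has no operands.

The constant in Theorem 5.4 is large. For the chain (1), a much shorter list suffices. Allow all bounds in $[0,1]$, and put $a_i=(1-u_i)/u_i$ and $c_j=(1-y_j)/y_j$, omitting undefined terms throughout. Consider the at most ten lines

$$p=v_i,\qquad r=x_j,\qquad p=r,\qquad p+r=1,\qquad a_ip=c_jr\qquad(i,j\in\{1,2\}),\tag{6}$$

where an equation $0=0$ is dropped. Let $(p,r)\in[v_1,v_2]\times[x_1,x_2]$ be the intersection point of two different lines, and choose

$$m\in\{\max(0,p+r-1),\ \min(p,r)\},\qquad q,s\in\{0,a_1p,a_2p,c_1r,c_2r\},\qquad w\in\{0,\min(q,s)\}.$$

The *chain candidates* are the resulting weightings of Table 2, together with the four weightings that put unit weight on a single atom of the side $\overline B$.

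Table 2: Weights of the Core Atoms

| | $AC$ | $A\overline C$ | $\overline AC$ | $\overline A\,\overline C$ |
|---|---|---|---|---|
| $B$ | $m$ | $p-m$ | $r-m$ | $1-p-r+m$ |
| $\overline B$ | $w$ | $q-w$ | $s-w$ | $0$ |

**Theorem 5.5** *Let $A,B,C$ be propositional events, let $TKB$ be any propositional taxonomic knowledge-base, and let $PKB$ be the chain (1). For all Boolean combinations $E,F$ of $A,B,C$, the tight bounds for $(F|E)$ are the minimum and maximum of $\mu(EF)/\mu(E)$. Here $\mu$ ranges over the chain candidates that satisfy (1), vanish on the excluded core atoms, and have $\mu(E)>0$.*

**Proof.** Let $Z$ be the cone of all nonnegative weightings of the eight atoms that satisfy (1). Those vanishing on the excluded atoms form a face of $Z$. Up to scaling, its nonzero members are exactly the weightings induced by models of $KB$. An extreme ray of a face is an extreme ray of $Z$. By (R), it suffices to find a chain candidate on each extreme ray of $Z$.

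Let $\mu$ span such a ray. On the face $\mu(B)=0$, the formulas (1) only require certain atoms to vanish. So if $\mu(B)=0$, then $\mu$ is concentrated on one atom.

Otherwise, normalize to $\mu(B)=1$. Then $\mu$ cannot be perturbed in two opposite directions within $Z$ while keeping $\mu(B)=1$. The atom $\overline A\,\overline B\,\overline C$ occurs in no constraint of (1), so its weight is zero, and $\mu$ has the form of Table 2. The parameters $m$ and $w$ are restricted only by nonnegativity of the table. Each is therefore at an end of its range, as required.

Suppose that $q\notin\{0,a_1p,a_2p,c_1r,c_2r\}$. Then $q>0$, and the constraints of (1) that involve $q$ are strict. We can vary $q$ in both directions, together with $s$ if $s=q$, and let $w$ follow its formula. This is a forbidden perturbation. The same argument applies to $s$.

Finally, suppose that at most one of the distinct lines (6) passes through $(p,r)$. Move $(p,r)$ slightly in both directions along that line, or along any line if there is none. The point stays in $[v_1,v_2]\times[x_1,x_2]$, and the formula for $m$ is affine along the move.

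All strict inequalities among the forms $0,a_1p,a_2p,c_1r,c_2r$ persist. So do all equalities. Indeed, an equality between nonidentical forms means that $p=0=v_1$, or that $r=0=x_1$, or that $a_ip=c_jr$, and each of these is a line of (6). Hence $q,s,w$ can follow their formulas affinely and remain feasible. This is again a forbidden perturbation, so $(p,r)$ lies on two different lines. □

The list of chain candidates depends neither on the taxonomic knowledge nor on the conclusion. Taxonomic knowledge only deletes entries from it.

For pure stars, several of the conclusions of [11] have particularly short bounds. These do not need the series-parallel condition.

**Theorem 5.6** *Let $KB$ be a pure star with core $\{A,C\}$ and arbitrary preorders, and suppose that all path weights are positive. Then the following bounds are tight.*

SHARPENING: $(A|B)\,[\,1/d(B,AB),\ d(AB,B)\,]$ *and* $(B|A)[\lambda_1,\lambda_2]$, *where*

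$$\lambda_1=\frac1{1+d(A\overline B,AB)},\qquad\lambda_2=\frac1{1+1/d(AB,A\overline B)}.$$

CHAINING: *the upper bound for $(C|A)$ is*

$$\max_{\lambda_1\le\lambda\le\lambda_2}\ \sum_{S\in\{B,\overline B\}}\min\bigl(d(ACS,AB)\,\lambda,\ d(ACS,A\overline B)\,(1-\lambda)\bigr),$$

*where operands with an infinite path weight are omitted.*

FUSION: *the upper bound for $(AC|B)$ is $d(ACB,B)$.*

COMBINATION: *the upper bounds for $(C|AB)$ and $(AB|C)$ are*

$$d(ACB,AB)\qquad\text{and}\qquad\bigl(1/d(ACB,CB)+1/d(ACB,C\overline B)\bigr)^{-1}.$$

**Proof.** Soundness follows from (2), with $\lambda=Pr(B|A)$ in CHAINING.

For tightness, let $\nu$ be a nonzero solution. Represent each $X$ on side $S$ by the initial interval $[0,\nu(XS))$ of $[0,\nu(S))$. This is the usual level-set decomposition for order polytopes [16], and it attains the upper Fréchet bound [7]. Since the star is pure, normalization gives a model. Before normalization, the plain nodes have their $\nu$-values, and $ACS$ has weight $\min(\nu(AS),\nu(CS))\ge\nu(ACS)$. So it suffices to attain each bound by a solution.

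Positivity implies $d(G,G)=1$, and $1/d(G,\cdot)$ is a solution for every node $G$. The choices $G=B,AB,A\overline B$ attain the SHARPENING bounds. The choice $G=ACB$ attains the FUSION and COMBINATION bounds.

For CHAINING, fix $\lambda\in[\lambda_1,\lambda_2]$. On the four nodes $AS$ and $ACS$, put

$$\mu(G)=\min\bigl(d(G,AB)\lambda,\ d(G,A\overline B)(1-\lambda)\bigr),$$

again omitting infinite path weights. At least one operand remains for each $G$. The range of $\lambda$ gives $\mu(AB)=\lambda$ and $\mu(A\overline B)=1-\lambda$. Concatenation of walks gives (2), so Lemma 5.1 extends $\mu$ to a solution. □

The maximum in CHAINING is attained at $\lambda_1$, at $\lambda_2$, or at one of at most two breakpoints.

## 6 DISCUSSION

We first show that the series-parallel condition cannot be weakened for taxonomies of inclusions.

**Theorem 6.1** *Let $B$ and the members of $\mathcal X$ be distinct basic events, and let $TKB$ consist of the inclusions of two preorders $\le_B$ and $\le_{\overline B}$. Then* STAR *is locally complete for all cores $\{A,C\}$ and all $PKB$ satisfying (P) iff both preorders are series-parallel.*

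**Proof.** One direction is Theorem 5.4. For the other, let $A\le_SX\ge_SY\le_SC$ be an N, and take $\{A,C\}$ as the core.

Define $f$ on $\mathcal X$ to be $0$ on the common lower bounds of $A$ and $C$, to be $1$ on their common upper bounds, and to be $\frac12$ elsewhere. This function is monotone and equals $\frac12$ on $A,X,Y,C$. Let $PKB$ state that $Pr(S)=1$ and that $Pr(W|S)=f(W)$ for all $W\in\mathcal X$.

Initial intervals give a model. In every model, nested events of equal probability coincide almost surely. Thus $A,X,Y,C$ coincide almost surely, and $KB\models_{tight}(C|A)[1,1]$.

On the other hand, put $\nu(WS)=f(W)$, $\nu(ACS)=0$, and $\nu((A\vee C)S)=\nu(S)=1$. Let $\nu$ vanish on the other side. This satisfies the arcs (a)–(d) by construction. Since $A$ and $C$ are incomparable, no core atom on side $S$ is excluded, so it also satisfies (e). Both additivity equations hold. Hence $\nu$ restricts to an admissible vector with $\nu(AC)=0$ and $\nu(A)=\frac12$. By the proof of Theorem 5.4, STAR returns the lower bound $0$. □

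We turn to global completeness. Lukasiewicz [11] proved that rules over conjunctive events with a bounded number of probabilistic premises cannot be globally complete for all knowledge-bases over conjunctive events. For series-parallel stars, with propositional events in intermediate conclusions, there is a positive result. As in [11], each inference may use all of $TKB$.

**Theorem 6.2** *Let $KB$ be a series-parallel star with a core of size $k$. The tight bounds for any query over core events can be derived by finitely many sound inferences with at most three probabilistic premises each, followed by one with at most $4^{k+3}$ probabilistic premises.*

**Proof.** Call two plain nodes *linked* iff they lie on different sides, or lie on the same side and are equal or comparable there. The arcs (a)–(c) join linked nodes.

Under $TKB$, an inequality $Pr(G)\le c\,Pr(H)$ between linked nodes is equivalent to a single probabilistic formula:

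- If the sides differ, it is $(G|G\vee H)[0,c/(1+c)]$.
- If $G$ is below $H$, it is $(G|H)[0,\min(1,c)]$.
- If $H$ is below $G$, it is $(H|G)[1/c,1]$ for $c\ge1$, and $(G|\top)[0,0]$ for $c<1$.

Let $G_0,G_1,G_2,G_3$ be consecutively linked. Then one of the pairs $(G_0,G_2)$, $(G_1,G_3)$, $(G_0,G_3)$ is linked. Otherwise, all four nodes would lie on one side and form an N. So any sequence of at least three consecutive inequalities between linked nodes can be shortened, by replacing two or three of them with their product. Repeating this, we reduce every walk of arcs (a)–(c) to at most two derived formulas that entail its inequality. Each step has at most three premises.

Call a walk between kernel nodes a *piece* iff all its arcs, except possibly the first and the last, have types (a)–(c). Every arc of type (d) or (e) has a kernel node as an end. Hence every walk between kernel nodes is a concatenation of pieces. Recall also that the arcs (d) and (e) follow from $TKB$.

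Fix kernel nodes $G,H$ joined by a piece. Suppose first that some piece from $G$ to $H$ meets a cycle of arcs (a)–(c) with weight less than $1$. Reduce the walk up to that cycle, and the cycle itself, to at most two formulas each. Together with $TKB$, they entail $Pr(G)=0$. If there is no such cycle, then some piece from $G$ to $H$ has least weight, and we reduce that piece to at most two formulas.

In both cases, at most four derived formulas entail, with $TKB$, the inequalities of all pieces from $G$ to $H$. In total, at most $4(2^{k+2})^2=4^{k+3}$ derived formulas entail (2) on the kernel nodes. They are consequences of $KB$. By Theorem 5.3, these formulas and $TKB$ therefore admit exactly the same distributions on the core atoms as $KB$. The inference from them to the tight bounds is sound. □

In a pure star, any subset of $\mathcal X$ can serve as the core. For pure series-parallel stars, Theorem 6.2 thus applies to every query over $B$ and $\mathcal X$, with $k$ the number of members of $\mathcal X$ that the query mentions.

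## 7 SUMMARY AND CONCLUSIONS

We extended the magic inference rules to propositional events, propositional taxonomic knowledge, and all conclusions over three events. The resulting rule stays locally complete on series-parallel stars of any size with a core of two events. Its bounds come from products along paths and from one inclusion–exclusion equation on each side of the center.

The restrictions concern the events outside the core. Their taxonomic relations must be generated by series-parallel inclusions and the knowledge about the core, and the probabilistic formulas must have the forms in (P). For taxonomies of inclusions, a single N makes the rule incomplete on some premise. Unrestricted inclusions encode linear programming, and unrestricted disjointness is NP-hard.
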